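\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Far Can Pairwise Error Bounds for Unsupervised Classification Be Improved?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pairwise Error Bounds for Unsupervised Classification}
\institute{}
\maketitle

\begin{abstract}
Unsupervised classification scores a partition of the data by the error of a classifier trained on it. For the soft nearest neighbor classifier and the plug-in classifier, Yang and Huang bounded this error by a sum of pairwise similarities. We determine how much could be gained by using any other classifier and any other similarity. Suppose that the error of some classifier trained on $n$ points is at most a weighted cut, for every labeling. We prove that, after a feature map independent of the labeling, the two Gaussian kernel classifiers trained on $T\ge n$ points satisfy the same bound multiplied by $O(\log(2+n/\log\log T))$. The constant is absolute. For every $n$ and $T$, we also construct an example in which all classifiers that vote with nonnegative, label-independent weights lose a factor of this order. Thus the worst-case loss is of order $\log n$ at equal sample sizes, and it becomes bounded only when $T$ is doubly exponential in $n$.
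\end{abstract}

\section{Introduction}

Many clustering methods minimize a cut in a similarity graph, and their output depends on the similarity. Unsupervised classification gives a way of choosing it. Following maximum margin clustering \cite{XNLS}, one treats a partition as a hypothetical labeling and asks how well a classifier can learn it. Yang and Huang \cite{YH} carry this out for the soft nearest neighbor classifier (NN) and the plug-in classifier. Their error bounds are cuts for Gaussian similarities, so minimizing them is a graph-cut problem.

Other classifiers also have bounds of this form. Yang et al.\ \cite{YLJ} derive a similarity from the error of a kernel classifier with learned weights. Johnson and Zhang \cite{JZ}, and recently Oberman \cite{Ob}, bound the error of Laplacian regularization in terms of a cut. Each of these works analyzes a particular classifier. They leave open whether a different classifier could have a much smaller pairwise bound, and so certify partitions that the classifiers of \cite{YH} reject.

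We answer this question up to an absolute constant. For $T\ge n\ge1$ put
\begin{equation}
\ell(n,T)=\log\Big(2+\frac{n}{\log\log(T+15)}\Big).
\end{equation}
Take any pairwise bound attained by any classifier with $n$ training points. Theorem~\ref{thm:upper} shows that the two classifiers of \cite{YH}, with $T$ training points and suitable features, attain it up to a factor $O(\ell(n,T))$. The same features serve for all labelings and any number of classes. Theorem~\ref{thm:lower} shows that the factor is necessary for every $n$ and $T$, whatever the features, the nonnegative kernel and the bandwidth. In particular, the loss is still of order $\log n$ when $T=\exp(\exp(n^{0.99}))$.

The closest results that we know of depend on the number $N$ of data points. For online prediction on a broad class of weighted graphs, Cesa-Bianchi et al.\ \cite{CGVZ} show that an NN rule on a random spanning tree is worst-case optimal up to factors logarithmic in $N$. In their work on sparsest cut, Arora, Ge and Sinop \cite{AGS} turn the expansion of sets of mass about $1/n$ into $n$ representative points, at a cost of $\sqrt{\log N\log n}$. Our factor is independent of $N$ and of the dimension, and it holds for each labeling separately. We know of no earlier result on the dependence on $T$.

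The upper bound uses the random partitions of \cite{CKR}, the telescoping of ball volumes from \cite{FRT}, and concatenated hashing \cite{IM}. The example is the discrete cube, where we must learn labelings of small total influence $k$. The Fourier concentration theorem of Kelman et al.\ \cite{KKLMS} costs $2^{O(k\log k)}$, which would leave a gap of $\log\ell$ between our bounds. We close it by an information inequality modeled on strong subadditivity \cite{LR}. That argument also uses Friedgut's junta estimate \cite{Fr}, random splitting of the coordinates as in \cite{KKLMS}, and the chain rule argument of \cite{Mo,RT}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the two bounds and relates them to small-set expansion and to the Gaussian similarity. Section~\ref{sec:conc} concludes.

\section{The Model}\label{sec:model}

Let $\cX$ be a finite set with a probability distribution $\mu$ of full support. It may be a data set, or an arbitrarily fine quantization of a density. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

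\subsection*{The Training Scheme}

A labeling is a map $y:\cX\to\{1,\dots,Q\}$. Two-class labelings take values in $\{\pm1\}$, and a \emph{prior} is a probability distribution on them. Let $X,X_1,X_2,\dots$ be independent with law $\mu$, and let $S_n=(X_1,\dots,X_n)$. A classifier $F$ is any randomized rule that predicts $y(X)$ from $X$, $S_n$ and the labels of $S_n$. It may know $\mu$. Its misclassification error $R_n(F,y)$ is the probability of a wrong prediction.

A \emph{voting rule} assigns weights $w_l(X,S_T)\ge0$, with sum $1$, to the training points. The weights may be random, but they do not depend on the labels. The soft version outputs $y(X_l)$ with probability $w_l$. The hard version outputs a class of largest total weight. For a feature map $\Phi$ from $\cX$ to a Euclidean space, the weights
\begin{equation}\label{eq:gauss}
w_l\ \propto\ \exp\big(-\|\Phi(X)-\Phi(X_l)\|^2/2\big)
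\end{equation}
give the two classifiers of \cite{YH}: the soft version is the soft NN classifier $NN_\Phi$, and the hard version is the plug-in classifier $PI_\Phi$. When the hard version errs, the true class has weight at most $1/2$. Hence
\begin{equation}\label{eq:hard}
R_T(PI_\Phi,y)\le2R_T(NN_\Phi,y).
\end{equation}

\subsection*{Pairwise Bounds on the Misclassification Error}

For a similarity $W:\cX^2\to[0,\infty)$, let $\cut_W(y)=\sum_{x,z}W(x,z)1_{\{y(x)\ne y(z)\}}$. We use the same notation for partitions.

\begin{definition}\label{def:bound}
The pair $(W,\eps)$, where $\eps\ge0$, is a \emph{pairwise bound at sample size $n$} if some classifier $F$ satisfies
\[
R_n(F,y)\le\cut_W(y)+\eps\qquad\text{for every two-class labeling }y.
\]
\end{definition}

The bounds of \cite{YH} are asymptotic and concern random labels with smooth class densities. Definition~\ref{def:bound} is a finite-sample form, required of every labeling because clustering searches over all of them. It covers similarities estimated from the sample. Indeed, if $G_{lm}\ge0$ is computed from the unlabeled points, then $\E\sum_{l,m}G_{lm}1_{\{y(X_l)\ne y(X_m)\}}$ equals $\cut_W(y)$ for a fixed $W$.

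\section{Main Results}\label{sec:main}

We first transfer an arbitrary pairwise bound to the soft NN and plug-in classifiers, and then show that the loss is optimal.

\subsection{The Upper Bound by Nearest Neighbor}

A prior $\pi$ defines the pseudometric $\rho(x,z)=\pi\{y(x)\ne y(z)\}\le1$. Write $\rho(x,S_T)=\min_l\rho(x,X_l)$ and $\langle W,\rho\rangle=\sum_{x,z}W(x,z)\rho(x,z)=\E_\pi\cut_W(y)$. The first lemma reduces the problem to an estimate of nearest neighbor distances.

\begin{lemma}\label{lem:dual}
Let $\alpha,\beta\ge0$. Suppose that $\E\rho(X,S_T)\le\alpha\langle W,\rho\rangle+\beta$ for every prior. Then there is a feature map $\Phi$ such that $R_T(NN_\Phi,y)\le2\alpha\,\cut_W(y)+4\beta$ for every labeling $y$.
\end{lemma}
\begin{proof}
The soft voting rules with deterministic weights form a finite product of simplices, on which the error $R(w,y)=\E\sum_lw_l1_{\{y(X_l)\ne y(X)\}}$ is linear. Also $\min_w\E_\pi R(w,y)=\E\rho(X,S_T)$. By the minimax theorem, some $w^0$ satisfies $R(w^0,y)\le b(y):=\alpha\,\cut_W(y)+\beta$ for all two-class $y$. If $y$ is nonconstant, then with positive probability all training labels differ from $y(X)$, so $b(y)>0$.

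Maximize the entropy $-\E\sum_lw_l\log w_l$ subject to $R(w,y)\le2b(y)$ for all nonconstant two-class $y$. The point $w^0$ satisfies these constraints strictly. So there are multipliers $\lambda_y\ge0$ for which the optimizer maximizes the Lagrangian over the whole product of simplices. The Lagrangian has the unique maximizer
\[
w_l\ \propto\ \exp\Big(-\sum_y\lambda_y1_{\{y(X_l)\ne y(X)\}}\Big).
\]
This is (\ref{eq:gauss}) with $\Phi(x)=(\sqrt{\lambda_y/2}\,y(x))_y$.

For a general labeling, give its classes independent uniform signs. In expectation this halves both the error of a soft voting rule and the cut, and the claim follows. \qed
\end{proof}

For the rest of this subsection, $(W,\eps)$ is a pairwise bound at sample size $n$, attained by $F$, and $T\ge n$. The cell of $x$ in a partition $\cP$ is denoted by $\cP(x)$.

\begin{lemma}\label{lem:miss}
Every partition $\cP$ satisfies $\E(1-\mu(\cP(X)))^n\le\cut_W(\cP)+2\eps$.
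\end{lemma}
\begin{proof}
Give the cells independent uniform signs. The expected cut is $\cut_W(\cP)/2$. If $\cP(X)$ contains no training point, then $F$ errs with probability $1/2$. \qed
\end{proof}

Fix a prior $\pi$ and an integer $1\le s\le n$. Put $K=\lceil12n/s\rceil$, $L=\log K$, and
\[
v(x,r)=\mu\{z:\rho(x,z)\le r\},\qquad a(x)=\min\{r\ge0:v(x,r)\ge1/K\}.
\]
The function $a$ is $1$-Lipschitz for $\rho$ and takes values in $[0,1]$. We treat distances above and below $2a(x)$ separately.

\begin{lemma}\label{lem:far}
$\E(\rho(X,S_T)-2a(X))_+\le(4L+2)\langle W,\rho\rangle+4\eps$.
\end{lemma}
\begin{proof}
Draw independent centers $Z_1,Z_2,\dots$ from $\mu$. For $0<r<1$ define a partition as follows. The points with $a(x)>r$ form one cell. The others are grouped by the first index $j$ with $\rho(x,Z_j)\le r$. If $a(x)\le r$, the cell of $x$ has mass at most $v(x,2r)$. Since $T\ge n$,
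\begin{equation}\label{eq:far}
\int_{a(x)}^1(1-v(x,2r))^n\,dr\ \ge\ \tfrac12\,\E(\rho(x,S_T)-2a(x))_+.
\end{equation}

Let $t=\rho(x,z)$ and $a(x)\le a(z)$. For $r<a(x)$ the two points share a cell. For $r\ge a(x)+t$ both are assigned to centers. They are then separated only if the first center in the union of their $r$-balls misses the intersection. This has probability at most
\[
1-\frac{v(x,r-t)}{v(x,r+t)}\le\log v(x,r+t)-\log v(x,r-t).
\]
The integral of the right side over $r\ge a(x)+t$ equals $-\int_{a(x)}^{a(x)+2t}\log v(x,r)\,dr$, which is at most $2Lt$. The remaining values of $r$ contribute at most $t$. So the separation probability integrates to at most $(2L+1)\rho(x,z)$. Apply Lemma~\ref{lem:miss}, take expectations, integrate over $r$ and use (\ref{eq:far}). \qed
\end{proof}

For short distances we make $F$ learn $K$ independent labelings at once. It then has only about $s$ training points for each of them, so it can distinguish only about $2^{2^s}$ types of test point in each.

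\begin{lemma}\label{lem:near}
Suppose that $s=1$ or $T\ge24n^2e^s2^{2^s}$. Then
\[
\E\min\{\rho(X,S_T),2a(X)\}\le48(L+3)\langle W,\rho\rangle+96\eps.
\]
\end{lemma}
\begin{proof}
For $0<r<1$ let $U_r=\{x:r<a(x)\le2r\}$, and put
\begin{gather*}
\phi_r(x)=\E\min\{1,\rho(x,S_T)/r\},\qquad N_r=\sum_{x\in U_r}\mu(x)\phi_r(x),\\
c_r=\cut_W(1_{U_r})+\frac{L+2}{r}\sum_{x,z\in U_r}W(x,z)\rho(x,z).
\end{gather*}
A point $x$ lies in $U_r$ exactly when $r\in[a(x)/2,a(x))$. So the left side of the lemma is at most $4\int_0^1N_r\,dr$. The intervals belonging to $x$ and $z$ have a symmetric difference of length at most $\frac32\rho(x,z)$, and $dr/r$ gives each interval mass at most $\log2$. Hence $\int_0^1c_r\,dr\le(L+3)\langle W,\rho\rangle$. It remains to prove
\begin{equation}\label{eq:goal}
N_r\le12(c_r+2\eps).
\end{equation}

Draw $\lceil L/r\rceil$ independent labelings from $\pi$ and group the points of $U_r$ by their labels. Put each group into one of $K$ bins, uniformly and independently. Let $\cP$ be the partition formed by the bins and $\cX\setminus U_r$. Two points of $U_r$ are separated with probability at most $(L+1)\rho(x,z)/r$, so $\E\,\cut_W(\cP)\le c_r$. For $x\in U_r$,
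\begin{equation}\label{eq:mass}
\E\mu(\cP(x))\le v(x,r)+(1-r)^{L/r}+1/K\le3/K.
\end{equation}
Since $(1-3/K)^n\ge e^{-s/2}$, Lemma~\ref{lem:miss} and Jensen's inequality give
\begin{equation}\label{eq:sse}
e^{-s/2}\mu(U_r)\le c_r+2\eps.
\end{equation}
As $N_r\le\mu(U_r)$, this proves (\ref{eq:goal}) when $s=1$. If $\mu(U_r)\le1/(2n)$, then Lemma~\ref{lem:miss} gives $\mu(U_r)/2\le c_r+2\eps$, and (\ref{eq:goal}) follows again. In the remaining case, (\ref{eq:sse}), the bound $K\le12n$ and the assumption on $T$ imply
\begin{equation}\label{eq:absorb}
K2^{2^s}/T\le c_r+2\eps.
\end{equation}

Let $\tilde y$ be the product of a uniformly random subset of $\lceil1/r\rceil$ fresh draws from $\pi$. It separates $x$ and $z$ with probability $\frac12(1-(1-\rho(x,z))^{\lceil1/r\rceil})$. This lies between $\frac14\min\{1,\rho(x,z)/r\}$ and $\rho(x,z)/r$. Label each bin $B$ by an independent copy $y_B$ of $\tilde y$, and label $\cX\setminus U_r$ by $+1$. The resulting labeling has expected cut at most $c_r$, so the expected error of $F$ on it is at most $c_r+\eps$.

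Call a bin \emph{light} if it contains at most $s$ of the $n$ training points of $F$. By (\ref{eq:mass}) and Markov's inequality, each $x\in U_r$ lies in a light bin with probability at least $3/4$. Condition on $\cP$, the training points and the randomness of $F$. Fix a light bin $B$, and condition also on the labels outside $B$. The output of $F$ is now one of at most $2^s$ fixed functions. Their values divide $B$ into at most $2^{2^s}$ atoms, which do not depend on $y_B$.

If $y_B$ separates two points of an atom $D$, then $F$ errs on one of them. Therefore
\[
\sum_{x,z\in D}\frac{\mu(x)\mu(z)}{\mu(D)}\min\{1,\rho(x,z)/r\}\le8\,\mathrm{err}(D),
\]
where $\mathrm{err}(D)$ is the conditional expectation of the misclassified mass in $D$. A fresh sample of size $T$ misses $D$ with probability $(1-\mu(D))^T\le1/(T\mu(D))$. Otherwise its first point in $D$ has law $\mu(\cdot\mid D)$. It follows that
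\[
\sum_{x\in D}\mu(x)\phi_r(x)\le1/T+8\,\mathrm{err}(D).
\]
Summing over the atoms of all light bins and taking expectations, we obtain $\frac34N_r\le K2^{2^s}/T+8(c_r+\eps)$. Together with (\ref{eq:absorb}) this proves (\ref{eq:goal}). \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(W,\eps)$ be a pairwise bound at sample size $n$, and let $T\ge n$. There is a feature map $\Phi$ such that every labeling $y$, with any number of classes, satisfies
\[
R_T(PI_\Phi,y)\le2R_T(NN_\Phi,y)\le C\,\ell(n,T)\,\cut_W(y)+C\eps.
\]
\end{theorem}
\begin{proof}
Let $T_0$ be a large absolute constant. If $T<\max\{n^4,T_0\}$, take $s=1$. Otherwise take $s=\min\{n,\lfloor\log\log T\rfloor\}$. In that case $2^s\le(\log T)^{0.7}$, so $24e^s2^{2^s}\le\sqrt T$, and also $n^2\le\sqrt T$. In both cases Lemma~\ref{lem:near} applies and $L\le C\ell(n,T)$. Adding Lemmas~\ref{lem:far} and~\ref{lem:near} gives $\E\rho(X,S_T)\le C\ell(n,T)\langle W,\rho\rangle+100\eps$ for every prior. Now use Lemma~\ref{lem:dual} and (\ref{eq:hard}). \qed
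\end{proof}

\subsection{The Lower Bound for Plug-in Classifiers and Other Voting Rules}

Let $\mu$ be uniform on $\{\pm1\}^d$, and let $x^i$ be $x$ with coordinate $i$ flipped. The total influence $\Inf(y)=\sum_i\Pr[y(X)\ne y(X^i)]$ is a cut, and our similarity will be a multiple of it. Voting rules fail here on very simple labelings.

\begin{lemma}\label{lem:vote}
Let $d\ge200\log(100T)$. For every soft or hard voting rule $F$, there is a two-class labeling $y$ with $\Inf(y)=1$ and $R_T(F,y)\ge1/20$.
\end{lemma}
\begin{proof}
Choose coordinates $i,j$ independently and uniformly, and let $y(x)=1$ exactly when $x_i=x_j=1$. Then $\Inf(y)=1$ and $\Pr[y(X)=1]\ge1/4$. Let $q_l$ be the fraction of coordinates equal to $1$ in both $X$ and $X_l$. Hoeffding's inequality gives $\Pr[q_l>0.3]\le e^{-d/200}$, so $\E\max_lq_l^2\le0.1$.

The probability that $F$ outputs $1$ is at most twice the weight of class $1$. The weights do not depend on $(i,j)$, so
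\[
\Pr[y(X)=1\text{ and }F\text{ outputs }1]\le2\,\E\sum_lw_lq_l^2\le1/5.
\]
Hence the error, averaged over $(i,j)$, is at least $1/20$. \qed
\end{proof}

We next show that some other classifier has error at most $C\,\Inf(y)/\ell(n,T)$. For this we study the learning curve of a random regression function.

\begin{definition}
A \emph{model} is a random function $g:\{\pm1\}^d\to[-\frac12,\frac12]$ together with side information $Z$, both taking finitely many values. An observation at $x$ is a random sign of mean $g(x)$, and observations are independent given $(g,Z)$. Let $u(m)$ be the mutual information between $g$ and $m$ observations at independent uniform points. Here and below, information is conditional on $Z$ and on the locations. Put $\gamma(m)=u(m+1)-u(m)$ and
\[
\cH(g)=\sum_{m\ge1}\frac{\gamma(m)}m=\sum_{m\ge2}\frac{u(m)-u(1)}{m(m-1)}.
\]
\end{definition}

Adding dummy coordinates changes none of these quantities. Let $\kl(p,q)$ be the relative entropy between signs of means $p$ and $q$. On $[-\frac12,\frac12]^2$ it is Lipschitz, convex in $q$, and lies between $\frac12(p-q)^2$ and $(p-q)^2$. If $\bar g$ is the posterior mean after $m$ observations, then $\gamma(m)=\E\,\kl(g(X),\bar g(X))$. This is at most $1$ and nonincreasing in $m$.

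Suppose that a function $\tilde g$ with values in $[-\frac12,\frac12]$ can be computed from $Z$ and some advice $U$ about $g$. Given $U$, each fresh observation carries information at most $\E\,\kl(g(X),\tilde g(X))$. Hence
\begin{equation}\label{eq:advice}
\gamma(M)\le\frac{u(M)}M\le\frac{I(g;U\mid Z)}M+\E\,\kl(g(X),\tilde g(X)).
\end{equation}

Split the coordinates into two blocks, so that $g$ becomes a matrix. Let $g^{\rm row}$ and $g^{\rm col}$ be its restrictions to a uniformly random row and column. The index of that row or column is added to the side information.

\begin{lemma}\label{lem:sub}
$\cH(g)\le\cH(g^{\rm row})+\cH(g^{\rm col})$.
\end{lemma}
\begin{proof}
Draw $s$ independent uniform rows. For $\mathbf c\in\mathbb Z_{\ge0}^s$, let $\cJ(\mathbf c)$ be the information about $g$ obtained by observing the $i$th row $c_i$ times, each time in a fresh uniform column. It is symmetric in $\mathbf c$ and is unchanged when zero entries are deleted. Let $u_s(m)$ be its average over the $P_s(m)=\binom{m+s-1}{s-1}$ vectors with sum $m$. Then $u_1=u^{\rm row}$ and $u_s(1)=u(1)$. Also $u_s(m)\to u(m)$ as $s\to\infty$, because the $m$ observations fall in different rows with probability tending to $1$. All these quantities are bounded by the entropy of $g$.

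Generate observations $Y_1,Y_2,\dots$ by a P\'olya urn. When the counts are $\mathbf c$, with sum $m$, the next observation is taken in row $i$ with probability $(c_i+1)/(m+s)$. The counts stay uniform among vectors with the given sum, so $u_s$ is nondecreasing. Let $Y^*=(Y^*_1,\dots,Y^*_s)$ be observations of the $s$ rows in one common fresh column. Put $G(m)=I(Y_{m+1};Y_i^*\mid Y_1,\dots,Y_m)$, where $i$ is the row of $Y_{m+1}$. The chain rule and data processing give
\begin{equation}\label{eq:pin}
\sum_{m\ge0}G(m)\le\sum_{m\ge0}I(Y_{m+1};Y^*\mid Y_1,\dots,Y_m)\le I(g;Y^*)=u^{\rm col}(s).
\end{equation}

Write $\mathbf e_i$ for the unit vectors. Since observations are independent given $g$,
\[
G(m)=\sum_{|\mathbf c|=m}\sum_i\frac{c_i+1}{(m+s)P_s(m)}\big[2\cJ(\mathbf c+\mathbf e_i)-\cJ(\mathbf c)-\cJ(\mathbf c+2\mathbf e_i)\big].
\]
Collect the numerators. A vector with sum $m$ receives $-(m+s)$, and one with sum $m+1$ receives $2(m+1)$. A vector $\mathbf c$ with sum $m+2$ receives
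\[
-\sum_i(c_i-1)_+=-(m+2-s)-\#\{i:c_i=0\}.
\]
For $s\ge2$, the last term contributes $-sP_{s-1}(m+2)u_{s-1}(m+2)$ in total. The denominator equals $(m+1)P_s(m+1)$, and
\[
\frac{P_s(m+2)}{P_s(m+1)}=\frac{m+s+1}{m+2},\qquad\frac{P_{s-1}(m+2)}{P_s(m+1)}=\frac{s-1}{m+2}.
\]
Using $(m+2-s)(m+s+1)=(m+1)(m+2)-s(s-1)$, we obtain
\begin{align*}
G(m)={}&2u_s(m+1)-u_s(m)-u_s(m+2)\\
&+\frac{s(s-1)}{(m+1)(m+2)}\big[u_s(m+2)-u_{s-1}(m+2)\big].
\end{align*}
The first line telescopes to $u(1)$ when summed over $m\ge0$. So (\ref{eq:pin}) becomes
\[
\sum_{m\ge2}\frac{u_s(m)-u_{s-1}(m)}{m(m-1)}\le\frac{u^{\rm col}(s)-u(1)}{s(s-1)}.
\]
Sum over $s\ge2$. By dominated convergence the left sides add up to $\cH(g)-\cH(g^{\rm row})$. Since $u^{\rm col}(1)=u(1)$, the right sides add up to $\cH(g^{\rm col})$. \qed
\end{proof}

Write $g=\sum_A\hat g(A)\prod_{i\in A}x_i$ and $\partial_ig(x)=(g(x)-g(x^i))/2$. Norms are taken with respect to $\mu$. Let $g_J$ be the average of $g$ over the coordinates outside $J$. For an integer $k\ge1$, let $\cG(k,d)$ be the set of models on $\{\pm1\}^d$ with
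\begin{equation}\label{eq:class}
\E\sum_i\|\partial_ig\|_1\le k,\qquad\E\sum_A\binom{|A|}4\hat g(A)^2\le k^4.
\end{equation}
Friedgut's argument \cite{Fr} gives a first, crude estimate for this class. It rests on the hypercontractive inequality $\sum_A3^{-|A|}\hat f(A)^2\le\|f\|_{4/3}^2$, valid for every real function $f$ on the cube \cite[Chapter~9]{OD}.

\begin{lemma}\label{lem:junta}
Let $g\in\cG(k,d)$, let $q\ge4$ be an integer, and put $N=3^{5q}$. Let $J$ consist of the $\min\{N,d\}$ coordinates with largest $\|\partial_ig\|_1$. Then
\begin{equation}\label{eq:junta}
\E\sum_{A\not\subseteq J\text{ or }|A|>q}\hat g(A)^2\le C(k/q)^4.
\end{equation}
Moreover, $\gamma(M)\le Ck^4/t^2$ whenever $t\ge1$ and $M\ge e^t\log(2d)$.
\end{lemma}
\begin{proof}
Sets with $|A|>q$ contribute at most $k^4/\binom q4$. Let $V=\sum_i\|\partial_ig\|_1$, so that $\|\partial_ig\|_1\le V/N$ for $i\notin J$. Since $|\partial_ig|\le1$, the weight $\omega$ of the remaining sets satisfies
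\[
\omega\le3^q\sum_{i\notin J}\|\partial_ig\|_{4/3}^2\le3^q\sum_{i\notin J}\|\partial_ig\|_1^{3/2}\le3^qV^{3/2}N^{-1/2}.
\]
As $\omega\le1$, we get $\omega\le\omega^{2/3}\le3^{-q}V$. This proves (\ref{eq:junta}).

Now take as advice the set $J$ and the coefficients with $A\subseteq J$ and $|A|\le q$. There are at most $(N+1)^q$ of them, and we round each to a multiple of $(N+1)^{-q}$. The advice has entropy at most $e^{C_1q^2}\log(2d)$, for an absolute constant $C_1$. Clip the resulting polynomial to $[-\frac12,\frac12]$. Then (\ref{eq:advice}) gives $\gamma(M)\le e^{C_1q^2-t}+C(k/q)^4$. Choose $q=\lfloor\sqrt{t/(2C_1)}\rfloor$. If this is less than $4$, then $t$ is bounded and $\gamma\le1$ suffices. \qed
\end{proof}

The next lemma reduces the dimension to $d_k=2k^83^{40k^3}$. Naming all the relevant coordinates would cost too much, so we name only those that a learner in the lower dimension has located.

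\begin{lemma}\label{lem:reduce}
For every $g\in\cG(k,d)$ there is a model $g'\in\cG(k,d_k)$ whose learning curve $\gamma'$ satisfies
\[
\gamma(M)\le\gamma'(m)+Ck^{-4}+Cm\log(d\,d_k)/M\qquad\text{for all }m,M\ge1.
\]
\end{lemma}
\begin{proof}
Put $\eta=k^{-8}$ and apply Lemma~\ref{lem:junta} with $q=4k^3$, so that $d_k=2N^2/\eta$. If $d<N$, first add dummy coordinates. We obtain $J$ with $|J|=N$ and $\E\|g-g_J\|_2^2\le C\eta$. Let $\sigma:J\to\{1,\dots,d_k\}$ be a uniformly random injection. Let $g'$ be $g_J$ with its coordinates renamed by $\sigma$. Its side information is $Z$ alone. Averaging increases neither sum in (\ref{eq:class}), so $g'\in\cG(k,d_k)$.

Let $D$ consist of $m$ observations of $g'$ and their locations. Put
\[
\bar g=\E[g'\mid D,Z],\qquad H=\{j:\Pr[j\in\sigma(J)\mid D,Z]\ge\eta\}.
\]
The coefficient of $g'$ at $A$ vanishes unless $A\subseteq\sigma(J)$. For $A\not\subseteq H$, the Cauchy--Schwarz inequality therefore bounds the squared coefficient of $\bar g$ by $\eta\,\E[\widehat{g'}(A)^2\mid D,Z]$. Hence $\|\bar g-\bar g_H\|_2^2\le\eta$.

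Given $Z$ and the locations, $H$ is one of at most $2^m$ sets, each of size at most $N/\eta$, while $\sigma(J)$ is a uniform set of size $N$. For each fixed candidate $H_0$,
\[
\E\,2^{|H_0\cap\sigma(J)|}=\sum_{A\subseteq H_0}\Pr[A\subseteq\sigma(J)]\le(1+N/d_k)^{N/\eta}\le2.
\]
Summing over the candidates and using Jensen's inequality gives $\E|H\cap\sigma(J)|\le m+1$.

Let the advice $U$ consist of $D$ and the list of pairs $(i,\sigma(i))$ with $\sigma(i)\in H$. The locations in $D$ are independent of $(g,Z)$, so $I(g;U\mid Z)\le Cm\log(d\,d_k)$. From $U$ and $Z$ we can compute $\bar g_{H\cap\sigma(J)}$ and restore the original names of its coordinates. Call the result $\tilde g$.

Start from $\gamma'(m)=\E\,\kl(g',\bar g)$. Replacing $\bar g$ by $\bar g_H$ costs at most $C\sqrt\eta$. Averaging $\bar g_H$ over the coordinates outside $\sigma(J)$ costs nothing, by convexity, because $g'$ does not depend on them. Replacing $g_J$ by $g$ costs at most $C\sqrt\eta$. Thus $\E\,\kl(g,\tilde g)\le\gamma'(m)+Ck^{-4}$, and (\ref{eq:advice}) completes the proof. \qed
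\end{proof}

\begin{lemma}\label{lem:curve}
There are absolute constants $k_0$ and $C_2$ with the following property. If $k\ge k_0$ is a power of two and $M\ge e^{C_2k}\log(2d)$, then every model in $\cG(k,d)$ has $\gamma(M)\le1/160$.
\end{lemma}
\begin{proof}
Let $b(k,d)$ be the supremum of $\cH$ over $\cG(k,d)$, and let $b_k=b(k,d_k)$. Lemma~\ref{lem:junta} shows that $b_1<\infty$.

Split the coordinates into two blocks uniformly at random, and add the split to the side information. Restricting to a random row or column multiplies the two expectations in (\ref{eq:class}) by $1/2$ and $1/16$. For the second factor, note that the spectral weight of $A$ moves, on average, to its intersection with the block of free coordinates. So Lemma~\ref{lem:sub} gives $b(2k,d)\le2b(k,d)$.

Let $g\in\cG(k,d_{2k})$ and $B=\lceil k^4\log(d_{2k}d_k)\rceil\le Ck^7$. Since $\gamma$ is nonincreasing and at most $1$,
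\[
\cH(g)\le1+\log B+\sum_{m\ge1}\gamma(Bm)/m.
\]
For $m\le e^{k^4}$, Lemma~\ref{lem:reduce} gives $\gamma(Bm)\le\gamma'(m)+Ck^{-4}$, so these terms add up to at most $b_k+C$. For larger $m$, Lemma~\ref{lem:junta} gives $\gamma(Bm)\le Ck^4/\log^2m$, so those terms add up to at most $C$. Therefore
\[
b_{2k}\le2b(k,d_{2k})\le2b_k+C\log(2k).
\]
Dividing by $2k$ and summing over powers of two gives $b_k\le Ck$.

Finally, take any $g\in\cG(k,d)$. Monotonicity gives $\gamma'(m)\le b_k/\log m$ for $m\ge2$, so Lemma~\ref{lem:reduce} yields
\[
\gamma(M)\le C\big(k/\log m+k^{-4}+mk^3\log(2d)/M\big).
\]
Take $\log m$ to be a large constant multiple of $k$, and then take $k_0$ and $C_2$ large. \qed
\end{proof}

We now return to classification and remove the constant error.

\begin{lemma}\label{lem:learn}
For all $n,d\ge1$, some classifier $F$ satisfies
\[
R_n(F,y)\le\frac{C\,\Inf(y)}{\log(2+n/\log(2d))}\qquad\text{for every }y:\{\pm1\}^d\to\{\pm1\}.
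\]
\end{lemma}
\begin{proof}
By the minimax theorem it suffices to bound the Bayes error of each prior in terms of $\bar I=\E\,\Inf(y)$. Let $k\ge k_0$ be a power of two and $M=\lceil e^{C_2k}\log(2d)\rceil$.

We first show that the Bayes error with $M$ training points is at most $2\bar I/k+1/10$. We may assume $\bar I\le k$. Resample each coordinate of a training point with probability $1/k$, and flip its label with probability $1/4$. The result is an observation, at a uniform point, of the function $g$ with $\hat g(A)=\frac12(1-1/k)^{|A|}\hat y(A)$. This model lies in $\cG(k,d)$, because resampling contracts $\|\partial_iy\|_1$ and $\binom j4e^{-2j/k}\le k^4$. Also $\|y-2g\|_2^2\le\sum_A|A|\hat y(A)^2/k=\Inf(y)/k$. By Lemma~\ref{lem:curve}, the sign of the posterior mean $\bar g$ has error at most
\[
\E\|y-2\bar g\|_2^2\le2\bar I/k+16\gamma(M)\le2\bar I/k+1/10.
\]

Next we show that the Bayes error with $kM$ points is at most $81\bar I/k$. Write $X_l=X\Delta_l$, with coordinatewise products. Then $\Delta=(\Delta_1,\dots,\Delta_M)$ is uniform and independent of $X$. Let $\beta(\Delta)$ be the Bayes error given $\Delta$. Copying the first label shows that $\beta(\Delta)\le\bar I$ for every $\Delta$. So we may assume $0<\bar I\le k/40$. Put $j=\lfloor k/(40\bar I)\rfloor\ge k/(80\bar I)$.

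Consider the labeling $x\mapsto\prod_{i\le j}y_i(x\xi_i)$, where the $y_i$ are independent draws from the prior and the $\xi_i$ are independent uniform points. Its expected influence is at most $k/40$, so its Bayes error with $M$ points is at most $3/20$. Reveal the $\xi_i$ and the training labels of every factor, which can only lower this error. Given $X$ and $\Delta$, the absolute posterior means of the factors are independent, each with expectation $1-2\beta(\Delta)$. Hence
\[
\tfrac12\,\E\big[1-(1-2\beta(\Delta))^j\big]\le3/20,
\]
and so $\Pr[\beta(\Delta)\ge1/j]\le0.3/(1-e^{-2})<1/2$. With $k$ independent batches of $M$ points, use the batch with the smallest $\beta$. The error is at most $1/j+2^{-k}\bar I\le81\bar I/k$.

Take the largest admissible $k$ with $kM\le n$. It is at least $c\log(2+n/\log(2d))$. If there is none, then $n/\log(2d)$ is bounded, and copying the first label suffices. \qed
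\end{proof}

\begin{theorem}\label{thm:lower}
Let $T\ge n\ge1$ and $d=\lceil200\log(100T)\rceil$. On the uniform cube $\{\pm1\}^d$ there is a pairwise bound $(W,0)$ at sample size $n$ with the following property. For every soft or hard voting rule $F$, some two-class labeling $y$ satisfies
\[
R_T(F,y)\ \ge\ \frac1{20}\ \ge\ c\,\ell(n,T)\,\cut_W(y).
\]
In particular, this holds for $NN_\Phi$ and $PI_\Phi$ with every feature map $\Phi$.
\end{theorem}
\begin{proof}
We have $\log(2d)\le C\log\log(T+15)$. By Lemma~\ref{lem:learn}, we may therefore take $W(x,x^i)=C2^{-d}/\ell(n,T)$, and $W=0$ on all other pairs. Then $\cut_W(y)=C\,\Inf(y)/\ell(n,T)$. Lemma~\ref{lem:vote} supplies the labeling. \qed
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the worst-case loss of the soft NN and plug-in classifiers is $\Theta(\ell(n,T))$. It stays bounded as $n\to\infty$ if and only if $T\ge\exp(\exp(\Omega(n)))$.

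\subsection{Connection to Small-Set Expansion}

The proof also identifies which similarities can serve as error bounds. Call $W$ \emph{$n$-expanding} if $\cut_W(1_A)\ge\mu(A)(1-\mu(A))^n$ for every $A\subseteq\cX$.

\begin{corollary}
If $(W,0)$ is a pairwise bound at sample size $n$, then $W$ is $n$-expanding. Conversely, if $W$ is $n$-expanding, then some $NN_\Phi$ attains the pairwise bound $(C\log(2n)W,0)$ at sample size $n$.
\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{lem:miss} for a partition into two cells. For the second, sum the expansion inequality over the cells of a partition. This gives the conclusion of Lemma~\ref{lem:miss} for $2W$. When $s=1$, Lemmas~\ref{lem:far} and~\ref{lem:near} use nothing else about $W$, so Lemma~\ref{lem:dual} applies. \qed
\end{proof}

\subsection{Connection to the Gaussian Similarity}

The example can be realized with the similarities of \cite{YH}. Take the vertices of the cube as the data set. The kernel density estimate is constant on them, so the three similarities $H$, $G$ and $V$ of \cite{YH} are all multiples of $\exp(-\|x-z\|^2/2h^2)$.

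Let $h^2=2/\log(d-1)$. The Markov chain of this kernel flips each coordinate independently with probability $1/d$. One step from a uniform point changes the label with probability between $\Inf(y)/(ed)$ and $\Inf(y)/d$. The lower estimate counts single flips, and the upper estimate is a union bound along the flips. So, after changing $c$, the similarity in Theorem~\ref{thm:lower} may be taken to be a multiple of any of $H$, $G$ and $V$.

\section{Conclusion}\label{sec:conc}

We have compared the soft NN and plug-in classifiers with every classifier that has a pairwise error bound. With suitable features they recover any such bound up to a factor of order $\log(2+n/\log\log T)$, and no voting rule does better in the worst case. The feature map in Theorem~\ref{thm:upper} and the classifier in Theorem~\ref{thm:lower} both come from minimax arguments, and we do not claim that they can be computed efficiently.

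\end{document}
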